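\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[english]{babel}

\newtheorem{thrm}{Theorem}
\newtheorem{prpstn}{Proposition}
\newtheorem{lmm}{Lemma}
\newtheorem{rmrk}{Remark}
\newenvironment{proof}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\tld}[1]{\widetilde{#1}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1} }

\begin{document}
\title{Back and Forth Nudging for the viscous Burgers equation with constant positive gains: only the exact initial condition admits a backward step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the back and forth nudging algorithm for the one-dimensional viscous Burgers equation, with homogeneous Dirichlet conditions, constant positive gains and exact observations at every point. Its backward step is known to have no solution ``in general''. We determine when it has one: only if the initial guess is already the true initial condition. This holds for every observed trajectory, every positive viscosity and every time window, even if the backward solution is only required to exist for a short time. The reason is that the gain is recorded in the complex singularities of the final state. Along the way we prove that, for every nonzero real periodic solution with zero mean of the linearly damped equation, the nearest singularities are branch points whose monodromy gives the damping coefficient.
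\end{abstract}

\section{Introduction and main results}

Data assimilation estimates the state of a system from a model and from measurements. Nudging does so by adding to the model a term that pulls the solution towards the measurements. The Back and Forth Nudging (BFN) algorithm of Auroux and Blum \cite{AB} runs the nudged model forward over a time window. It then runs it backward from the state just reached, with the opposite feedback, and takes the result as a new initial guess.

With viscosity, the first question is whether the backward run exists. Auroux and Nodet \cite{AN} showed that, for linear viscous transport with constant gains, it exists for every initial guess and contracts the error. For the viscous Burgers equation they found that it does not exist in general. Their argument takes zero observations, expands the solution in powers of its amplitude, and meets an obstruction at second order for some profiles. It says nothing when the profile is a trigonometric polynomial, because every order of the expansion then exists. Later work modifies the backward equation \cite{ABN,FTV}, or shows that finitely many observed modes need not identify the initial state \cite{FTV}. To our knowledge, the set of initial guesses for which the original step exists has not been described.

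We ask what this set is. One step of the algorithm reads
\begin{equation}\label{bfn}
\begin{array}{rll}
(F)& u_t-\nu u_{xx}+uu_x=-K(u-u_{obs}),& u|_{t=0}=u_0,\smallskip\\
(B)& \tld u_t-\nu\tld u_{xx}+\tld u\tld u_x=K'(\tld u-u_{obs}),& \tld u|_{t=T}=u(T),
\end{array}
\end{equation}
with the following conventions:
\begin{itemize}
\item $x\in[0,1]$, and all solutions are real and vanish at $x=0$ and $x=1$;
\item $\nu$, $T$, $K$ and $K'$ are positive constants;
\item $u_{obs}$ solves $(F)$ with $K=0$ and initial condition $u_{obs}^0$;
\item $u_0$ and $u^0_{obs}$ belong to $L^\infty(0,1)$.
\end{itemize}

\begin{thrm}\label{th1}
Equation $(B)$ has a bounded classical solution on some interval $(T-\tau,T]$, $\tau>0$, if and only if $u_0=u_{obs}^0$.
\end{thrm}

This follows from a statement in which the signs of the gains play no role. Consider smooth real $L$-periodic functions with zero mean, defined for $T-\tau<t\le T$. Let $v$ solve $v_t-\nu v_{xx}+vv_x=0$, and for real $\lambda$ consider
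\begin{equation}\label{El}
u_t-\nu u_{xx}+uu_x=\lambda(u-v).
\end{equation}

\begin{thrm}\label{th2}
Let $u$ and $\tld u$ solve (\ref{El}) with real gains $\lambda\ne\mu$ respectively. Assume that $\lambda\mu\neq0$ or that $v\equiv0$. If $u(T)=\tld u(T)$, then $u(T)=v(T)$.
\end{thrm}

Thus a single state determines a nonzero gain, with no knowledge of the initial condition, unless it is the observed state. When $v\equiv0$ the gain can be read off directly.

\begin{thrm}\label{th3}
Let $u$ solve (\ref{El}) with $v\equiv0$, $\lambda\ne0$ and $u(T)\not\equiv0$. The largest strip $|\Ima z|<\rho$ in which $u(T)$ is holomorphic has finite width, and its boundary carries finitely many singular points per period. Let $z_1$ be one of them, with $\Ima z_1=\rho$. There is an integer $m\ge1$ such that, as $z\to z_1$ vertically from below,
\[
u(T,z)\sim-\frac{2\nu m}{z-z_1},\qquad \Delta u(T,z)\sim\lambda\gamma_m\,(z-z_1).
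\]
Here $\Delta u$ is the change of $u$ after one counterclockwise turn around $z_1$. The constant $\gamma_m\ne0$ depends only on $m$, and $\gamma_1=4\pi i/3$.
\end{thrm}

For $\lambda=0$ the singularities are poles. They have been studied through the Cole--Hopf formula \cite{Se,PS,VH}. For $\lambda\neq0$ there is no such formula. A formal Painlev\'e expansion in the manner of \cite{WTC} predicts a logarithm, but it does not show that a given solution has a singularity of that form at a given time.

\begin{rmrk}
Theorem \ref{th1} extends to gains switched on only during an interval $[t_1,t_2]$, if $(B)$ is to be solved on $(0,T]$. Indeed, backward uniqueness gives $u(t_2)=\tld u(t_2)$. On the other hand, theorem \ref{th2} fails for unbounded solutions on the line: take $v=0$ and $u=a(t)x$ with $a'+a^2=\lambda a$.
\end{rmrk}

In section \ref{s2} we show that no complex singularity can rush away from the real axis just before time $T$. In section \ref{s3} we continue the solution around a nearest singular point, by solving the equation with $x$ as the evolution variable. In section \ref{s4} we compare the two gains and prove the theorems. Most of that section concerns the case where $u(T)$ and $v(T)$ have a singularity in common. Section \ref{s5} concludes.

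\section{Extension up to the nearest singularities}\label{s2}

\subsection{Notations}

By rescaling we take $\nu=1$. We give the monomial $t^kx^l$ the \emph{degree} $2k+l$, and call a solution of the heat equation \emph{caloric}. Let $P_k$ be the homogeneous caloric polynomial with $P_k(0,x)=x^k$. Then $P_k(-\frac12,x)=\He_k(x)$ is the monic Hermite polynomial, whose zeros are real and simple.

Write $v=-2\Theta_x/\Theta$ and $u=-2\theta_x/\theta$, with $\Theta$ and $\theta$ positive and periodic. After multiplication by suitable functions of $t$, the function $\Theta$ is caloric and
\begin{equation}\label{log}
\theta_t-\theta_{xx}=\lambda\theta h,\qquad h=\log\theta-\log\Theta .
\end{equation}
We remain free to add a multiple of $e^{\lambda t}$ to $\log\theta$. The function $\Theta$ is holomorphic in $(t,z)$ for $t$ near $T$ and $z=x+iy\in\mathbb C$. By the usual analytic smoothing (see e.g.\ \cite{GK}), $\log\theta$ is bounded and holomorphic on a strip $|y|\le2\rho_0$, uniformly for $t$ near $T$.

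Let $|y|<\rho$ be the largest strip in which both $u(T)$ and $v(T)$ are holomorphic. If $\rho=\infty$, then $\Theta(T)$ is a zero-free entire function of order at most $2$, periodic and positive on $\mathbb R$. It is therefore constant, and $v\equiv0$.

If $\Theta(T)$ vanishes to order $n$ at $z_1$, then $\Theta=\sum_{k\ge n}c_kP_k(t-T,z-z_1)$. The nearby zeros of $\Theta(t)$ are thus $z_1+\xi\sqrt{2(T-t)}+O(|T-t|)$, where $\He_n(\xi)=0$ (compare \cite[Lemma 3.1]{PS}). Hence, for $t$ near $T$,
\begin{equation}\label{vb}
|v|\le\frac{C}{\rho-|y|}\quad\text{if}\quad 0\le T-t\le c(\rho-|y|)\quad\text{or}\quad|t-T|\le c(\rho-|y|)^2 .
\end{equation}
In the second alternative $t$ may be complex.

\begin{prpstn}\label{p1}
If $\rho=\infty$, then $u(T)=v(T)=0$. If $\rho<\infty$, there are $\delta,C>0$ such that, for small $d>0$, the function $\log\theta$ is holomorphic on $\{|t-T|<\delta d^2,\ |y|<\rho-d\}$, where $|\theta|\le C$ and $|\log\theta|\le C|\log d|$.
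\end{prpstn}

\subsection{Two maximum principles}

For small $\tau>0$ put $R=\min(\rho,\tau^{-1/16})$ and $A=R\tau^{-3/4}$. For $0<b\le R$ define
\[
Y_b(t)=b-A(T-t)^{3/4},\qquad D_b=\{(t,z):t\le T,\ |y|\le Y_b(t)\}.
\]
On $D_b$ we have $T-t\le\tau$, and (\ref{vb}) holds. The curve $Y_b$ passes the height $y$ with speed $V(y)=\frac34A^{4/3}(b-y)^{-1/3}$ and acceleration $VV'$. Since $V'=V/(3(b-y))\ge1/(4\tau)$ and $V\ge 3R/(4\tau)$,
\begin{equation}\label{acc}
V+|v|\le C\tau\,VV'\qquad(0\le y<Y_b(t)).
\end{equation}
Constants denoted by $C$ do not depend on $\tau$ until we fix it.

Call $b<R$ \emph{admissible} if $\log\theta$ extends to a neighbourhood of $D_b$ in $\{t\le T\}$, continuously and holomorphically in $z$. The admissible values form a nonempty open interval.

\begin{lmm}\label{l1}
If $\tau$ is small and $b$ is admissible, then for $t<T$ and $0\le y<Y_b(t)$,
\begin{equation}\label{two}
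-\frac3{Y_b(t)-y}-\frac{2(1+y)}{T-t}\le\Ima u\le V(y).
\end{equation}
\end{lmm}

\begin{proof}
The function $q=\Ima u$ is harmonic, vanishes for $y=0$, and satisfies
\[
q_t+(\Rea u)q_x+qq_y-q_{xx}=\lambda(q-\Ima v).
\]
Follow a curve $y=Y_b(t-a)$, $a>0$, from the real axis. At a first contact $q=V$ we would have $q_x=0$, $q_{xx}\le0$ and $q_t+Vq_y\ge VV'$. This gives $VV'\le|\lambda|(V+|v|)$, contrary to (\ref{acc}).

For the lower bound we use $-q_{xx}=q_{yy}$ and argue backward in time. Let $-B$ be the left side of (\ref{two}), and put $d=Y_b-y$. The function $q+B$ is positive near $t=T$, $y=0$ and $d=0$. At a last contact $q=-B$ we would have $q_x=0$, $q_y=-B_y$, $q_{yy}\ge-B_{yy}$ and $q_t\ge-B_t$. Therefore
\[
|\lambda|(B+|v|)\ge-B_t+BB_y-B_{yy}\ge-\frac B{T-t}+\Big(\frac9{d^3}+\frac{2B}{T-t}\Big)-\frac6{d^3}\ge\frac B\tau .
\]
As $|v|\le CB$, this is impossible for small $\tau$.
\end{proof}

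\subsection{No zero before the final time}

From now on $b$ is the supremum of the admissible values, and $Y=Y_b$. The bounds (\ref{two}) still hold. The next lemma says that a zero of $\theta$ cannot touch the curve $Y$ without crossing it. Control of the argument of a complex caloric function is also the main tool of \cite{PS}.

\begin{lmm}\label{l2}
If $\tau$ is small, $\theta$ extends continuously to $D_b$ and does not vanish there for $t<T$.
\end{lmm}

\begin{proof}
We have $\partial_y\log|\theta|=q/2\le V/2$, and $V$ is integrable, so $\theta$ is bounded. On a horizontal line, $\arg\theta$ has zero mean and derivative $-q/2\ge-V/2$. Hence
\begin{equation}\label{arg}
|\arg\theta|\le CY'(t),
\end{equation}
and $|\theta h|\le C_\tau(T-t)^{-1/4}$. Next, $Y(t)-Y(s)\le A(t-s)^{3/4}$. Shifting the contour in the heat kernel shows that $\partial_ze^{(t-s)\partial_z^2}$ maps bounded holomorphic functions on $|y|<Y(s)$ to such functions on $|y|<Y(t)$, with norm at most $C_\tau(t-s)^{-1/2}$. By Duhamel's formula $\theta_z$ is bounded, which gives the continuous extension.

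Suppose now that, along a sequence $\tau\to0$, $\theta$ vanishes at a point $(t_1,x_1+iY(t_1))$ with $\sigma=T-t_1>0$. Then $Y(t_1)\ge\rho_0$, $\sigma\le\tau$ and $R\le\sigma^{-1/16}$.

\step{Rescaling.} Put $r=\sigma^{9/8}$ and $t'=t_1+r^2t$, with $|t|\le\sigma^{-1/4}$. For $Z=X-iD$, $D\ge0$, let
\[
\Phi(t,Z)=\gamma(t)\,e^{irY'(t')Z/2}\,\theta\big(t',x_1+iY(t')+rZ\big).
\]
We choose $\gamma$ by solving a linear differential equation for $\log\gamma$, so that $\log\Phi(0,-i)=0$ and
\begin{equation}\label{Phi}
\Phi_t-\Phi_{ZZ}=\lambda r^2\Phi\log\Phi+W\Phi,\qquad W=\tfrac i2r^3(Y''-\lambda Y')Z-\lambda r^2\big[\log\Theta\big]_0^Z .
\end{equation}
By (\ref{acc}), $W=i\eta Z(1+o(1))$ uniformly, where $\eta=\frac12r^3Y''(t_1)$. Since $Y''(t_1)=\frac3{16}A\sigma^{-5/4}\le R\sigma^{-2}$, we have $\eta\to0$ and $\eta\ge cr^2\sigma^{-1/8}$.

\step{The limit.} For the times considered, $Y'\le C\sigma^{-17/16}$. With $d=Y-|y|$, (\ref{two}) gives $|q|\le C(d^{-1}+\sigma^{-17/16})$. The gradient estimate for harmonic functions, integrated from the real axis, gives
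\[
|u|\le C+C/d+C\sigma^{-17/16}\log(R/d).
\]
Since $(\log\Phi)_Z=r(iY'-u)/2$, it follows that
\begin{equation}\label{grad}
|(\log\Phi)_Z|\le\frac CD+o(1),\qquad 0\le\Ima(\log\Phi)_Z\le\frac3{2D}+o(1),
\end{equation}
uniformly in $t$ and $X$ and locally uniformly in $D>0$. Equation (\ref{Phi}) then controls $(\log\Phi)_t$. So a subsequence converges, for $t\in\mathbb R$ and $D>0$, to a zero-free caloric function $P$.

This limit satisfies $|P_Z/P|\le C/D$ and $|P_t/P|\le C/D^2$. Join $(0,-i)$ to $(t,X-i)$ by a path through the depth $1+|X|+|t|^{1/2}$. We see that $P$ has polynomial growth on $D=1$, so it is a polynomial by Liouville's theorem for the heat equation. By (\ref{grad}) its degree in $Z$ is at most $1$.

The convergence extends to the boundary. By (\ref{grad}), $|\Phi|$ increases with $D$ and $\arg\Phi$ is nondecreasing in $X$. So $|\Phi|\le Ce^{C|X|}$ for $|t|\le2$ and $D\le1$. By (\ref{arg}), the right side of (\ref{Phi}) is $o(1)e^{C|X|}$ there. Interior estimates on each horizontal line bound $\Phi$ locally in the parabolic spaces $C^{1+\alpha}$, $\alpha<1$, uniformly in $D$. Hence $\Phi\to P$ locally uniformly up to $D=0$, and in these spaces on $D=0$.

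As $\Phi(0,0)=0$ and $\Phi(0,-i)=1$, we get $P=iZ$. Multiplying $\gamma(0)$ by $1+o(1)$, we may assume that $\Phi_X(0,0)=i$. For $0\le t\le1$, $|X|\le1$ and $D=0$ we then have
\begin{equation}\label{lin}
\Phi=iX+o(|X|+\sqrt t),\qquad|\arg\Phi|\le\frac\pi2+o(1)\ \text{ where }\Phi\ne0 .
\end{equation}
The second bound holds because $\arg\Phi$ is monotone and tends to $\pm\pi/2$ at $X=\pm1$. Moreover $\arg\Phi(0,0^\pm)=\pm\pi/2$ exactly. Monotonicity therefore gives $\Rea\Phi(0,X)\le0$ for $|X|\le1$.

\step{The contradiction.} Put $\varepsilon=\sigma^{1/8}$, and compute $\Rea\Phi(\varepsilon,X)$ for $|X|\le\sqrt\varepsilon$ by Duhamel's formula on $D=0$. The region outside $[-1,1]$ contributes $O(e^{-c/\varepsilon})$. Inside $[-1,1]$:
\begin{itemize}
\item the initial value contributes at most $0$;
\item $\Rea(W\Phi)=-\eta X^2+o(\eta)(X^2+t)$ contributes at most $-\frac12\eta\varepsilon^2\le-cr^2\varepsilon$;
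\item $|\Phi\log\Phi|\le C|\Phi|^{1/2}$, so the remaining term contributes $O(r^2\varepsilon^{5/4})$.
\end{itemize}
Thus $\Rea\Phi(\varepsilon,X)<0$ for $|X|\le\sqrt\varepsilon$. By (\ref{lin}), $\Ima\Phi$ changes sign on this interval. So $\Phi$ takes a negative real value, contrary to the second bound in (\ref{lin}).
\end{proof}

\subsection{Proof of proposition \ref{p1}}

Suppose that $b<R$. Then $\Theta$ has no zero on $D_b$, and by lemma \ref{l2} neither has $\theta$. We use the parameter trick of \cite{An}. Let $Y(t_0)=0$, and write (\ref{log}) in Duhamel form along the lines $z=x+iY(t)+\epsilon(t-t_0)$. For $\epsilon=0$ the trace of $\theta$ is a continuous zero-free solution, and the linearized equation is of Volterra type. The implicit function theorem gives a solution that is holomorphic in small complex $\epsilon$. For real $\epsilon$ it is a translate of the trace. Hence $\log\theta$ extends across the boundary of $D_b$, and $b$ is admissible. This contradicts openness, so $b=R$.

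If $\rho=\infty$, we obtain $\Ima u(T,x+iR/2)\le R/\tau=R^{17}$ for all large $R$. This function has zero mean, so its $L^1$ norm is $O(R^{17})$. Its Fourier coefficients have modulus $|\hat u_k(T)|\sinh(\pi|k|R/L)$. Hence $u(T)=0$.

Let $\rho<\infty$, and fix $\tau$ so small that $R=\rho$. For $t$ near $T$ and $z'=x'+iY(t)$, consider the disc with diameter $[x',z']$. In this disc,
\[
\Ima u\le C(Y-y)^{-1/3}\le C|z-z'|^{-2/3}.
\]
So $iu+C(i(z-z'))^{-2/3}$ has positive real part for large $C$, and it is bounded at the centre. Carath\'eodory's inequality gives $|u|\le C/(Y(t)-|y|)$. (This is a special case of a theorem of Cartwright \cite{Ca}.)

In particular, for fixed $\delta_1$ and small $d$, we have $|u|\le C/d$ on $|y|\le\rho-d/2$ at time $T-\delta_1d^2$. Starting from this time, solve (\ref{El}) by Picard iteration in the bounded holomorphic functions on this strip. We allow complex time increments of argument less than $\pi/4$ and modulus less than $2\delta_1d^2$. By scaling and (\ref{vb}), the iteration converges if $\delta_1$ is small enough, independently of $d$. It gives $|u|\le C/d$ for $|t-T|<\delta_1d^2/2$.

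Finally, $\theta(T)$ is bounded, and $\log\theta(T)=O(|\log d|)$ by integration in $y$. The equation $(\log\theta)_t=-u_z/2+u^2/4+\lambda h$ shows that $\log\theta$ varies by $O(1)$ over this disc of times. \hfill$\square$

\section{Continuation around a singular point}\label{s3}

Let $\rho<\infty$, and fix a point $z_1$ with $\Ima z_1=\rho$. We take $(T,z_1)$ as the origin, and write $x$ for $z-z_1$. Let $n\ge0$ be the order of vanishing of $\Theta(0,\cdot)$ at $0$. By proposition \ref{p1}, for small $r_0\le1$ and $\delta$, the function $\log\theta$ is holomorphic near
\[
\Gamma=\{(t,x):x=-is,\ 0<s\le r_0,\ |t|\le\delta s^2\}.
\]
A \emph{sector} is a set $\{0<|x|<r_0,\ |\arg ix|<\alpha,\ |t|<\delta|x|^2\}$ over the Riemann surface of $\log x$. The opening $\alpha$ is arbitrary. The numbers $r_0$ and $\delta$ may depend on $\alpha$, and may be decreased finitely many times.

\subsection{The heat equation solved sideways}

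Let $S(x)=\sum_{k\ge0}x^{2k+1}\partial_t^k/(2k+1)!$. A holomorphic solution of $f_t-f_{xx}=F$ satisfies
\begin{equation}\label{side}
f(x)=S'(x-x_0)f(x_0)+S(x-x_0)f_x(x_0)-\int_{x_0}^xS(x-y)F(y)\,dy .
\end{equation}
This is Kowalevski's series; see \cite{LR} for its use in nonlinear problems. By Cauchy's inequalities,
\begin{equation}\label{cau}
|S(x)g(t)|\le|x|\exp\Big(\frac{|x|^2}{\varrho-|t|}\Big)\sup_{|t'|\le\varrho}|g(t')| .
\end{equation}
Writing $\Delta f(t,x)=f(t,xe^{2\pi i})-f(t,x)$, we deduce from (\ref{side}) that
\begin{equation}\label{mono}
\Delta f=\cM F,\qquad\cM F(t,x):=-\int_x^{xe^{2\pi i}}S(x-y)F(t,y)\,dy .
\end{equation}

\begin{lmm}\label{l3}
Let $\beta\in\{\frac32,\frac52,\dots\}$. Let $f$ be holomorphic near $\Gamma$, with $|f_t-f_{xx}|\le M|x|^{\beta-2}$ on $\Gamma$. There is a caloric polynomial $P$ of degree less than $\beta$ such that
\[
|f-P|\le C^\beta(M+1)|x|^\beta\quad\text{on }\Gamma,
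\]
where $C$ is independent of $\beta$ and $M$. After decreasing $\delta$, we also have $(f-P)_x=O(|x|^{\beta-1})$. If the hypothesis holds on a sector, then $f-P=O(|x|^\beta)$ on that sector.
\end{lmm}

\begin{proof}
Use (\ref{side}) with $x_0=-ir_0$. The first two terms form a fixed caloric function, holomorphic near the origin and bounded on $\Gamma$. It differs from its Taylor polynomial of degree less than $\beta$ by at most $C^\beta|x|^\beta$.

The function $k_y(t,x)=S(x-y)F(t,y)$ is caloric. By (\ref{cau}), it is bounded by $CM|y|^{\beta-1}$ on $\Gamma\cap\{|x|\le|y|\}$, and also for $|x|\le|y|/2$, $|t|\le\delta|y|^2/4$. Let $k_y^<$ be its Taylor polynomial of degree less than $\beta$. Cauchy's inequalities give, on $\Gamma$,
\[
\begin{array}{rll}
|k_y-k_y^<|&\le C^\beta M|y|^{\beta-1}|x/y|^{\beta+1/2}&\text{if }|x|\le|y|,\smallskip\\
|k_y^<|&\le C^\beta M|y|^{\beta-1}|x/y|^{\beta-1/2}&\text{if }|y|\le|x|.
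\end{array}
\]
Integrating, we find that $\int_{x_0}^xk_y\,dy$ differs from the caloric polynomial $\int_{x_0}^0k_y^<\,dy$ by at most $C^\beta M|x|^\beta$.

On smaller discs in $t$, the equation gives $(f-P)_{xx}=O(|x|^{\beta-2})$. The bound on $(f-P)_x$ follows by interpolation. The last claim follows from (\ref{side}) along circular arcs.
\end{proof}

\subsection{Continuation of $\theta$}

\begin{lmm}\label{l4}
There are an integer $m\ge0$ and $c\ne0$ such that $\log\theta$ continues to sectors of every opening, with $\theta=cP_m+O(|x|^{m+1})$. Moreover:
\begin{enumerate}
\item if $m=n=0$, then $h$ is holomorphic near the origin;
\item if $m=n=1$, then $h(0,\cdot)$ continues to a bounded function on $\{0<|x|<r_0,\ |\arg ix|<|x|^{-1/3}\}$.
\end{enumerate}
\end{lmm}

\begin{proof}
On $\Gamma$ we have $|x|^C\le|\theta|\le C$ and $h=O(|\log|x||)$. If $\theta=O(|x|^k)$ with $k$ an integer, lemma \ref{l3} with $\beta=k+\frac32$ gives $\theta=cP_k+O(|x|^{k+1})$. If $c=0$ we repeat the argument with $k+1$. The lower bound on $|\theta|$ stops this at some $k=m$.

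Put $\theta_r=\theta(r^2t,rx)/(cr^m)$. Define $\Theta_r$ in the same way, so that $\Theta_r=P_n+O(r)$. Then
\begin{equation}\label{res}
(\partial_t-\partial_x^2)\theta_r=\lambda r^2\theta_r\big(\log(\theta_r/\Theta_r)+c_r\big),\qquad c_r=O(|\log r|).
\end{equation}
Let $H_r$ be the caloric function with the same Cauchy data as $\theta_r$ at $x=-i$. It is entire in $x$. After decreasing $\delta$, we have $H_r=P_m+O(r)$ for $|t|\le2\delta$ and bounded $x$.

Let $U$ be a compact simply connected region with piecewise smooth boundary. Let $s(x)\le\ell$ be the length of a shortest path in $U$ from $-i$ to $x$. For $g=\sum g_kt^k$ and $0\le a\le\ell$, set
\[
\|g\|_a=\sum_k|g_k|\,\delta^ke^{a\sqrt{k/\delta}} .
\]
These are algebra norms, bounded by $C_\ell\sup_{|t|\le2\delta}|g|$. A computation on monomials gives $\|S(x)g\|_a\le|x|\,\|g\|_{a+|x|}$. Consider the Banach algebra of functions holomorphic in $x\in U$, with norm $\sup_x\|f(\cdot,x)\|_{\ell-s(x)}$. Integrating along shortest paths, we see that the integral operator in (\ref{side}) has norm at most $\ell^2$ on it.

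Take $U=\{\frac12\le|x|\le2,\ |\arg ix|\le\alpha\}$, with $\delta$ so small that $P_mP_n\ne0$ for $x\in U$ and $|t|\le2\delta$. On the ball of radius $r$ about $H_r$, the right side of (\ref{res}) has size and Lipschitz constant $O(r^2|\log r|)$. The contraction principle continues $\theta_r$ to $U$, with
\begin{equation}\label{Hr}
\theta_r=H_r+O(r^2|\log r|).
\end{equation}
Letting $r$ vary gives the first claim. If $m=n=0$, we may take for $U$ the disc $|x|\le2$.

If $m=n=1$, take for $U$ the set $\{\frac12r^{1/2}\le|x|\le2r^{1/2},\ |\arg ix|\le2r^{-1/2}\}$, joined to $-i$ by a thin sector. Here $\ell$ stays bounded as $r\to0$. The norm of $1/\Theta_r$ is $O(r^{-1/2})$, so that of $f/\Theta_r-1$ is $O(r^{1/2})$ for $f$ in the same ball. The contraction argument applies again. In the original variables, $|x|=r^{3/2}$ and the opening is $2|x|^{-1/3}$.
\end{proof}

\subsection{Two monodromy constants}

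We use two arithmetic results.
\begin{itemize}
\item Hermite polynomials of different degrees have no common nonzero root. This follows from Schur's theorem \cite{Sc} that $\He_{2k}$ ($k\ge2$) and $\He_{2k+1}/x$ ($k\ge1$) are irreducible over $\mathbb Q$.
\item Suppose that some $E$-functions solve a first order linear system over $\overline{\mathbb Q}(w)$ and are linearly independent over $\overline{\mathbb Q}(w)$. Then their values at a nonzero algebraic point, which is not a pole of the system, are linearly independent over $\overline{\mathbb Q}$. This is Beukers' form of the Siegel--Shidlovskii theorem \cite[Corollary 1.4]{Be}.
\end{itemize}
We apply the second result to Dawson's function
\[
\cD(y)=e^{-y^2/2}\int_0^ye^{s^2/2}ds=\sum_{k\ge0}\frac{(-2)^kk!}{(2k+1)!}y^{2k+1}=y\,\varphi(-y^2/2).
\]
Here $\varphi(w)=\sum w^k/(\frac32)_k$ is a hypergeometric $E$-function, and $2w\varphi'=(2w-1)\varphi+1$. For distinct positive algebraic $\xi_i$, the functions $1$ and $\varphi(-\xi_i^2w/2)$ have distinct exponential growth rates as $w\to-\infty$. Hence
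\begin{equation}\label{ind}
1,\ \cD(\xi_1),\dots,\cD(\xi_l)\ \text{ are linearly independent over }\overline{\mathbb Q}.
\end{equation}

\begin{lmm}\label{l5}
If $m\ne n$, then $\cM\big(P_m\log(P_m/P_n)\big)(0,x)=\kappa_{m,n}x^{m+2}$ with $\kappa_{m,n}\neq0$, and $\kappa_{1,0}=-\pi i/3$. If $k>n\ge2$, then $\cM(P_k^2/P_n)(0,x)$ is a nonzero multiple of $x^{2k-n+2}$.
\end{lmm}

\begin{proof}
Let $F=\sum_lf_lt^lx^{d-2l}$, with $d\ge0$. Taking the residue in (\ref{mono}) gives
\[
\cM F(0,x)=\frac{2\pi i(-x)^{d+2}}{(d+2)!}\sum_{2l>d}\frac{f_l\,l!}{(2l-d-1)!}
=\frac{(-x)^{d+2}}{(d+2)!}\oint F(-\tfrac12,y)\,\cD^{(d+2)}(y)\,dy,
\]
where the contour is a large circle. Also, since $\cD'=1-y\cD$, the function $\cD^{(l)}-(-1)^l\He_l\,\cD$ is a polynomial with integer coefficients.

For $F=P_k^2/P_n$, the last integral divided by $2\pi i$ is an algebraic number plus
\[
\pm\sum_{\He_n(\xi)=0}\frac{\He_k(\xi)^2\,\He_{2k-n+2}(\xi)}{\He_n'(\xi)}\,\cD(\xi).
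\]
The terms $\xi$ and $-\xi$ are equal. By Schur's theorem the coefficient of each $\cD(\xi)$ with $\xi>0$ is nonzero. We conclude by (\ref{ind}).

For the first claim, write $\log(P_m/P_n)=(m-n)\log x+\log(P_m/x^m)-\log(P_n/x^n)$. Repeated integration shows that $\cM(P_m\log x)(0,x)\in2\pi i\,\mathbb Q\,x^{m+2}$. If $\{m,n\}=\{0,1\}$, this is the only term, and it gives
\[
\kappa_{m,n}=-\frac{2\pi i(m-n)}{(m+1)(m+2)} .
\]
Otherwise we use the identity $\oint g(y)\log(1-\xi/y)\,dy=-2\pi i\int_0^\xi g$, valid for entire $g$, with $g=\He_m\cD^{(m+2)}$. Integration by parts gives $g$ a primitive of the form $\pm W\cD$ plus a rational polynomial, where
\[
W=\sum_{l=0}^m\He_m^{(l)}\,\He_{m+1-l}
\]
is odd. So $\kappa_{m,n}/(2\pi i)$ is an algebraic number plus a nonzero rational multiple of
\[
\sum_{\He_m(\xi)=0}W(\xi)\cD(\xi)-\sum_{\He_n(\xi)=0}W(\xi)\cD(\xi).
\]
Let $\xi>0$ be the largest zero of $\He_{\max(m,n)}$. By interlacing, it occurs in only one of the two sums. Every term of $W(\xi)$ is nonnegative, and the last one is $m!\,\xi>0$. We conclude again by (\ref{ind}).
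\end{proof}

\section{Comparison of two gains}\label{s4}

We now assume the hypotheses of theorem \ref{th2}, with $\rho<\infty$, and keep the notations of section \ref{s3}. We normalize the two solutions so that $\theta(0,\cdot)=\tld\theta(0,\cdot)$. They then have the same $m$ and $c$, and the same monodromy at $t=0$. If $n\geq1$, then $v\not\equiv0$, and so $\lambda\mu\ne0$.

\subsection{Case 1: $m\ne n$}

Apply (\ref{mono}) to (\ref{res}). Since $\cM H_r=0$, estimate (\ref{Hr}) gives $c_r\cM\theta_r\to0$. Therefore
\begin{equation}\label{case1}
\Delta\theta(0,x)=c\,x^{m+2}\big(\lambda\kappa_{m,n}+o(1)\big)
\end{equation}
on sectors. The same formula holds with $\mu$ in place of $\lambda$. By lemma \ref{l5}, this case cannot occur.

\subsection{Case 2: $m=n\ge2$}

We show that $h(0,\cdot)$ is constant. Whenever $m=n$, lemma \ref{l4} gives $h=h_0+O(|x|)$ for some constant $h_0$. Subtract $h_0e^{\lambda t}$ from $\log\theta$ and $h_0e^{\mu t}$ from $\log\tld\theta$. Then $\psi=e^{-\lambda t}(\theta-\Theta)$ is $O(|x|^{n+1})$, and
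\begin{equation}\label{psi}
\psi_t-\psi_{xx}=N_\lambda(\psi):=\lambda\Theta\sum_{l\ge2}\frac{(-1)^le^{(l-1)\lambda t}}{l(l-1)}\Big(\frac\psi\Theta\Big)^l .
\end{equation}
The same holds for $\tld\psi$ with $\mu$, and $\tld\psi(0,\cdot)=\psi(0,\cdot)$. We normalize $\Theta=P_n+\cdots$.

If $\psi=O(|x|^k)$ with $k>n$, then $N_\lambda(\psi)=O(|x|^{2k-n})$, and lemma \ref{l3} gives $\psi=c'P_k+O(|x|^{k+1})$. Suppose that this induction stops at some $c'\ne0$. Then $\tld\psi$ has the same leading term, and
\[
\Delta\psi(0,x)=\tfrac12\lambda c'^2\,\cM(P_k^2/P_n)(0,x)+O(|x|^{2k-n+3}).
\]
The same holds with $\mu$, contrary to lemma \ref{l5}.

So $M(\beta)=1+\sup_\Gamma|\psi||x|^{-\beta}$ is finite for all $\beta$, on one fixed $\Gamma$. In particular $|N_\lambda(\psi)|\le C|\psi|^{3/2}$ on $\Gamma$. Apply lemma \ref{l3} with a half-integer in $[\beta,\beta+1]$. Its polynomial must vanish, so
\[
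M(\beta)\le C^\beta M(2\beta/3)^{3/2}\qquad(\beta\ge1).
\]
Iterating gives $M(\beta)\le(2\beta)^{C\beta}$. Optimizing in $\beta$, we obtain $|\psi|\le\exp(-|x|^{-\omega})$ on $\Gamma$ near the origin, for some $\omega>0$.

Now $\psi(0,\cdot)$ is bounded on sectors of every opening. In the variable $w$ given by $ix=w^{-2/\omega}$, it is bounded and holomorphic on a right half-plane. It decays faster than every exponential along the real axis. By the Phragm\'en--Lindel\"of principle, such a function vanishes identically. This proves the claim.

\subsection{Case 3: $m=n=1$}

We show that $h(0,\cdot)$ is holomorphic and even near $x=0$. We keep the normalizations of case 2. Here the leading monodromies of the two solutions may agree, and we have to go further in the expansion.

\step{Step 1: formal series.} Let $\cR$ be the ring of formal series $\sum_{d\ge d_0}f_d$, where $f_d$ is a finite linear combination of terms $t^kx^{d-2k}(\log x)^l$ with $k,l\ge0$. We call $d$ the degree of such a term. The heat operator has the right inverse $-\sum_k\partial_x^{-2k-2}\partial_t^k$ on $\cR$. Its kernel in degree $d$ consists of the multiples of $P_d$, as one sees by solving for the coefficients of the powers of $t$, from the highest one down. In particular, a caloric term is determined by its value at $t=0$.

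We have $1/\Theta\in\cR$. If $\psi$ has an expansion in $\cR$ with error $O(|x|^\beta)$, then so has $N_\lambda(\psi)$. Subtracting a primitive and applying lemma \ref{l3} improves the error for $\psi$ to $O(|x|^{\beta+2})$. Hence $\psi$ and $\tld\psi$ have full asymptotic expansions in $\cR$, on sectors of every opening.

In steps 2 to 4 we work with these series. They solve (\ref{psi}), with $\lambda$ and $\mu$ respectively, and they agree at $t=0$. The operator $\Delta$ acts through $\log x\mapsto\log x+2\pi i$. Our aim is to show that $(\psi/\Theta)(0,x)$ is an even power series. We may assume that $\psi\ne0$.

Let $x=\zeta(t)$ be the zero curve of $\Theta$. Apply to $\Theta$, $\psi$ and $\tld\psi$ a Galilean transformation $f\mapsto e^{\omega x+\omega^2t}f(t,x+2\omega t)$. This preserves $\cR$, equation (\ref{psi}) and $(\psi/\Theta)(0,\cdot)$. We may therefore assume that
\[
\zeta=\varepsilon t^p+\cdots,\qquad\varepsilon\ne0,\quad p\ge2,
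\]
or that $\zeta\equiv0$, in which case we set $p=\infty$. Put $S_k=S(x)t^k$ and $E_k=S'(x)t^k$. These are the caloric polynomials $t^kx+\cdots$ and $t^k+\cdots$, of degrees $2k+1$ and $2k$. If a series is polynomial up to some degree, its \emph{trace} $f(t,\zeta(t))$ is defined up to that degree.

\step{Step 2: the first logarithm.} Use the coordinate $y=x-\zeta(t)$, and let $\cP=\mathbb C[t,y]$. The heat operator becomes $\partial_t-\partial_y^2-\zeta'\partial_y$, and $\Theta/y$ is an invertible power series. Let $j\ge1$ be the largest integer such that all terms of $\psi$ and $\tld\psi$ of degree less than $2j$ lie in $y\cP$. We allow $j=\infty$, but suppose in this step that $j<\infty$.

We claim that $\psi_d\in\cP+y\cP\log y$ for $d<6j$, with no logarithm for $d\le4j$. Assume this below the degree $d$. The terms of $\psi/\Theta$ that contribute to $N_\lambda(\psi)_{d-2}$ then have at most simple poles, in degrees $\ge2j-1$, and at most simple logarithms, in degrees $\ge4j$. Since $d-2<6j-2$, a contributing product has at most two polar factors. If it has a logarithmic factor, its other factors are polynomials. Therefore
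\[
(\partial_t-\partial_y^2)\psi_d\in y^{-1}\cP+\cP\log y,
\]
and this expression is a polynomial if $d\le4j$. The right inverse of step 1 proves the claim. The same holds for $\tld\psi$.

Let the traces of $\psi$ and $\tld\psi$ begin with $ct^j$ and $\tld ct^j$ (from here on $c$ has this meaning). Polynomials of odd degree lie in $y\cP$, so $(c,\tld c)\ne(0,0)$ by maximality of $j$. The first non-polynomial source term is $\frac12\lambda c^2t^{2j}/y$. It produces $-\frac12\lambda c^2S_{2j}\log y$ in $\psi$. Thus
\begin{equation}\label{Dpsi}
\Delta\psi=-\pi i\lambda c^2S_{2j}+\cdots,\quad\text{polynomial with zero trace in degrees }<6j .
\end{equation}
The same holds for $\Delta\tld\psi$, with $\mu\tld c^{\,2}$. At $t=0$ this gives $\lambda c^2=\mu\tld c^{\,2}$. Since $\lambda\ne\mu$ and $\lambda\mu\ne0$, we obtain
\begin{equation}\label{cc}
c\,\tld c\neq0,\qquad c\ne\tld c .
\end{equation}

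\step{Step 3: parity.} We return to the coordinate $x$. Let $k\ge2$ be the lowest degree in $\psi$. The source $N_\lambda(\psi)$ begins in degree $2k-1$. So the terms of $\psi$ and $\tld\psi$ of degree less than $2k+1$ are caloric, and therefore equal. By (\ref{cc}), $2j\ge2k+1$. Hence $\psi_k$ is divisible by $x$, and $k=2a+1$ with $a\ge1$.

Let $q$ be odd, or infinite. Say that a series $f$ of lowest degree $d$ is \emph{$q$-pure} if $f_{d+l}=0$ for all odd $l<q$. For finite $q$, call $f_d+f_{d+q}$ its \emph{head}. Products and quotients preserve purity, and heads multiply to first order in their second terms. Adding a $q$-pure series of lowest degree $d+2,d+4,\dots$ changes neither purity nor the head.

The series $\Theta$ is caloric and has zero trace. So it is $(2p-1)$-pure, with head $x-\varepsilon E_p$ if $p<\infty$. Let $q\le2p-1$ be maximal such that $\Theta$, $\psi$ and $\tld\psi$ are $q$-pure. Both sources are then $q$-pure, of lowest degree $4a+1$. Hence the terms of $\psi$ and $\tld\psi$ of even degree less than $4a+3+q$ are caloric and equal.

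A polynomial of odd degree $d$ contributes to the trace only in degrees $\ge d+2p-1$. So the trace of $\psi-\tld\psi$ begins in degree at least $4a+3+q$. By (\ref{cc}),
\[
2j\ge4a+3+q .
\]
If $q<2p-1$, the term of $\psi$ of degree $2a+1+q$ would be a nonzero multiple of some $E_l$. Its trace could not be cancelled by the terms of odd degree, which is impossible since $2a+1+q<2j$. Therefore
\begin{equation}\label{jb}
q=2p-1,\qquad j\ge2a+p+1 .
\end{equation}
If $p=\infty$, then $j=\infty$, both $\psi$ and $\Theta$ are odd power series in $x$, and our aim is reached.

\step{Step 4: $p<\infty$ is impossible.} Define
\[
(f,\tld f,b)=(\psi,\tld\psi,a)\ \text{ if }j=\infty,\qquad(f,\tld f,b)=(\Delta\psi,\Delta\tld\psi,2j)\ \text{ if }j<\infty .
\]
In both cases $f$ and $\tld f$ agree at $t=0$, and begin with the same nonzero multiple of $S_b$. By (\ref{Dpsi}) and (\ref{jb}), they are polynomial with zero trace up to and including the degree $2(a+b+p+1)$.

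We have $f_t-f_{xx}=Gf$, where $G$ is either $N_\lambda(\psi)/\psi$ or the difference quotient of $N_\lambda$ between $\psi$ and $\psi+\Delta\psi$. The series $G$ is $q$-pure. Its head is that of $\lambda\psi/(2\Theta)$ in the first case, and that of $\lambda\psi/\Theta$ in the second.

The first term of $f$ of even degree is therefore caloric if its degree is at most $2b+2p$. Since the trace vanishes, $f$ is $q$-pure, with head proportional to $S_b-\varepsilon E_{b+p}$. In the same way, the head of $\psi$ is proportional to $S_a-\varepsilon E_{a+p}$. The series $\tld f$ and $\tld\psi$ have the same heads as $f$ and $\psi$.

As $\lambda\ne\mu$, the series $(\partial_t-\partial_x^2)(f-\tld f)$ is $q$-pure, and its head is a nonzero multiple of $F_0+\varepsilon F_1$, where
\[
F_0=\frac{S_aS_b}x,\qquad F_1=\frac{S_aS_bE_p}{x^2}-\frac{E_{a+p}S_b+S_aE_{b+p}}x .
\]
Both are polynomials, and $f-\tld f$ vanishes at $t=0$. So $f-\tld f$ is $q$-pure, and its head is given by Duhamel's formula. Its trace in degree $2(a+b+p+1)$ is a nonzero multiple of $t^{a+b+p+1}\int_0^1I_s\,ds$, where
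\[
I_s=\Big[\partial_xe^{(1-s)\partial_x^2}F_0(s,\cdot)+e^{(1-s)\partial_x^2}F_1(s,\cdot)\Big]_{x=0}.
\]
This trace must vanish. We show, however, that $I_s>0$ for $0\le s<1$.

Replace $t^a,t^b,t^p$ by arbitrary polynomials $\alpha,\beta,\gamma$ in $t$. Thus $S_a$ becomes $S(x)\alpha$, $E_{a+p}$ becomes $S'(x)(\alpha\gamma)$, and so on. Multiply the first term of $I_s$ by $\gamma(1)$. Then $I_s$ is trilinear in $(\alpha,\beta,\gamma)$. The powers of $t$ have nonnegative coefficients in the basis of powers of $t-s$. It therefore suffices to compute $I_s$ for $\alpha=(t-s)^i$, $\beta=(t-s)^k$, $\gamma=(t-s)^l$, where $i,k,l$ are nonnegative integers.

Put $g_k=k!/(2k+1)!$ and $e_k=k!/(2k)!$. At time $s$ we have $S(x)\beta=g_kx^{2k+1}$ and $S'(x)\gamma=e_lx^{2l}$. At $x=0$ we have $e^{t\partial_x^2}x^{2k}=t^k/e_k$ and $\partial_xe^{t\partial_x^2}x^{2k+1}=t^k/g_k$. Consequently
\[
I_s=(1-s)^{i+k+l}\,\frac{g_ig_ke_l}{e_{i+k+l}}\,\big(R_{i+k}+1-R_i-R_k\big),\qquad R_i=\frac{e_{i+l}}{g_ie_l}=\frac{(3/2)_i}{(l+1/2)_i}.
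\]
The bracket vanishes for $l=0$, where $R_i=2i+1$, and for $l=1$, where $R_i=1$. For $l\ge2$, $R_i$ is the $i$-th moment of a random variable $B$ with law $\mathrm{Beta}(\frac32,l-1)$. The bracket then equals $\mathbb E\big[(1-B^i)(1-B^k)\big]\ge0$. It is positive for $(i,k,l)=(a,b,p)$. This is the required contradiction.

\step{Step 5: from the series to the function.} We have shown that $h(0,x)=\log(1+\psi/\Theta)(0,x)$ has an even asymptotic power series. So $h(0,xe^{i\pi})-h(0,x)$ is $O(|x|^\beta)$ along the ray of $\Gamma$, for every $\beta$.

Following Ilyashenko \cite{Il}, put $ix=\exp(-w-\sqrt w)$. By part 2 of lemma \ref{l4}, this difference is bounded and holomorphic on a half-plane $\Rea w>w_0$. It decays faster than every exponential along the real axis, so it vanishes. Thus $h(0,\cdot)$ is even, single-valued and bounded near $0$, and hence holomorphic there.

\subsection{Proof of the theorems}

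\step{Theorem \ref{th2}.} If $\rho=\infty$, proposition \ref{p1} applies. Otherwise, suppose that $h(T,\cdot)$ is not constant. By cases 1 and 2, at every point of the line $\Ima z=\rho$ we have $m=n\le1$. By lemma \ref{l4} and case 3, $h(T,\cdot)$ is holomorphic near each such point. It is thus holomorphic on a strip wider than $|\Ima z|<\rho$.

By the definition of $\rho$, $\Theta(T)$ must then vanish at some point $z_1$ of this line. By case 3, $h(T,\cdot)$ is even about $z_1$. Being real on the real axis, it is also even about $\bar z_1$. Successive reflections extend it to an entire function that takes only the values it takes on $|\Ima z|\le\rho$. This function is bounded, by periodicity, and so it is constant after all. Hence $u(T)-v(T)=-2h_x(T)=0$. \hfill$\square$

\step{Theorem \ref{th1}.} If $u_0=u_{obs}^0$, take $\tld u=u=u_{obs}$. Conversely, suppose that $\tld u$ exists. The odd $2$-periodic extensions of $u$, $\tld u$ and $u_{obs}$ have zero mean. They are smooth by parabolic regularity. Theorem \ref{th2}, with $\lambda=-K$ and $\mu=K'$, gives $u(T)=u_{obs}(T)$.

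The difference $w=u-u_{obs}$ solves $w_t-\nu w_{xx}+uw_x+(K+\partial_xu_{obs})w=0$. The coefficients are bounded away from $t=0$. By backward uniqueness \cite{BT}, $w=0$ on $(0,T]$, and so $u_0=u_{obs}^0$. \hfill$\square$

\step{Theorem \ref{th3}.} Proposition \ref{p1} gives $\rho<\infty$. Here $n=0$ everywhere. By lemma \ref{l4}, the singular points of the line $\Ima z=\rho$ are those where $m\ge1$, and they are isolated on this line. Near such a point, $\theta(0,x)=cx^m(1+O(|x|))$ on sectors. Formula (\ref{case1}) involves only one solution, and it gives
\[
\Delta\log\theta=2\pi im+\lambda\kappa_{m,0}x^2+o(x^2).
\]
Differentiating these two expansions proves the theorem for $\nu=1$, with $\gamma_m=-4\kappa_{m,0}$. The general case follows by rescaling. \hfill$\square$

\section{Conclusion}\label{s5}

With full exact observations and constant positive gains, the linear and nonlinear viscous problems are as far apart as they can be. The BFN step exists for every initial guess in the linear case \cite{AN}. For Burgers' equation it exists only for the exact one. No smallness or smoothness of the initial error helps, and neither does shortening the window.

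This concerns the continuous equations. A discretized scheme may run, but if its initial guess is not exact, it cannot converge to a bounded classical solution of (\ref{bfn}). This supports modifying the backward equation, as is done in \cite{ABN,FTV}.

Two cases are not covered here: gains that depend on $x$, and the case where exactly one gain vanishes while $u_{obs}\not\equiv0$. In the second case, the only part of our argument that fails is the treatment of case 3, which relies on (\ref{cc}).

\begin{thebibliography}{99}
\bibitem{An} S. Angenent. Nonlinear analytic semiflows. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 115 (1990), 91--107.
\bibitem{AB} D. Auroux and J. Blum. Back and forth nudging algorithm for data assimilation problems. \emph{C. R. Acad. Sci. Paris, Ser. I} 340 (2005), 873--878.
\bibitem{ABN} D. Auroux, J. Blum and M. Nodet. Diffusive Back and Forth Nudging algorithm for data assimilation. \emph{C. R. Acad. Sci. Paris, Ser. I} 349 (2011), 849--854.
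\bibitem{AN} D. Auroux and M. Nodet. The Back and Forth Nudging algorithm for data assimilation problems: theoretical results on transport equations. arXiv:0809.4838; \emph{ESAIM Control Optim. Calc. Var.} 18 (2012), 318--342.
\bibitem{BT} C. Bardos and L. Tartar. Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines. \emph{Arch. Rational Mech. Anal.} 50 (1973), 10--25.
\bibitem{Be} F. Beukers. A refined version of the Siegel--Shidlovskii theorem. \emph{Ann. of Math.} 163 (2006), 369--379.
\bibitem{Ca} M. L. Cartwright. On analytic functions regular in the unit circle I. \emph{Quart. J. Math.} 4 (1933), 246--257.
\bibitem{FTV} A. Farhat, E. S. Titi and C. Victor. A critical note on back-and-forth data assimilation nudging algorithm. arXiv:2604.20058 (2026).
\bibitem{GK} Z. Gruji\'c and I. Kukavica. Space analyticity for the Navier--Stokes and related equations with initial data in $L^p$. \emph{J. Funct. Anal.} 152 (1998), 447--466.
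\bibitem{Il} Yu. S. Ilyashenko. \emph{Finiteness Theorems for Limit Cycles}. Amer. Math. Soc., 1991.
\bibitem{LR} C. Laurent and L. Rosier. Exact controllability of semilinear heat equations in spaces of analytic functions. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 37 (2020), 1047--1073.
\bibitem{PS} P. Pol\'a\v cik and V. \v Sver\'ak. Zeros of complex caloric functions and singularities of complex viscous Burgers equation. \emph{J. Reine Angew. Math.} 616 (2008), 205--217.
\bibitem{Sc} I. Schur. Affektlose Gleichungen in der Theorie der Laguerreschen und Hermiteschen Polynome. \emph{J. Reine Angew. Math.} 165 (1931), 52--58.
\bibitem{Se} D. Senouf. Dynamics and condensation of complex singularities for Burgers' equation I. \emph{SIAM J. Math. Anal.} 28 (1997), 1457--1489.
\bibitem{VH} D. J. VandenHeuvel, C. J. Lustri, J. R. King, I. W. Turner and S. W. McCue. Burgers' equation in the complex plane. arXiv:2208.05652 (2022).
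\bibitem{WTC} J. Weiss, M. Tabor and G. Carnevale. The Painlev\'e property for partial differential equations. \emph{J. Math. Phys.} 24 (1983), 522--526.
\end{thebibliography}

\end{document}
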